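# TIGHT LOWER BOUNDS FOR PERTURBED MODEL-BASED PLANNING UNDER A BOUNDED BIAS SPAN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study model-based planning in Discounted Markov Decision Processes (DMDP). The method estimates the transition matrix, perturbs the rewards at random by at most $\xi$, solves the empirical Bellman equation approximately, and acts greedily. Let $\Gamma=1/(1-\gamma)$. For weakly communicating MDPs with optimal bias span at most $H$, about $H\Gamma^2/\varepsilon^2$ samples per state-action pair are known to give an $\varepsilon$-optimal policy, provided $\varepsilon$ is small. We determine how far this restriction can be relaxed and what happens beyond it.

Suppose that $\gamma\ge 1/2$, $1\le H\le\Gamma$, $\varepsilon/\Gamma$ is below a small constant, and $\xi$ and the solver error are at most a small constant times $\varepsilon/\Gamma$. Under mild conditions on $|S|$, $|A|$ and the failure probability $\delta$, we prove that the worst-case sample complexity of the method per pair is, up to absolute constants,
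$$\left(\frac{H\Gamma^2}{\varepsilon^2}+\frac{H^{1/3}\Gamma^{4/3}}{\varepsilon^{2/3}}+\frac{\xi\Gamma^2}{\varepsilon}\right)\log\frac{|S||A|}{\delta}.$$
The known rate therefore extends to $\varepsilon$ of order $\sqrt{H\Gamma}$ and no further. Beyond that point, reward perturbation can raise the sample complexity by a power of $\Gamma$.

## 1 INTRODUCTION

Reinforcement Learning (RL) seeks good policies for a Markov Decision Process (MDP) whose transitions are unknown. Two standard measures of a policy are its discounted reward and its long-run average reward. Average Reward MDPs (AMDP) are often solved by reduction to DMDPs with a discount factor close to one. This makes it important to understand discounted algorithms when both the horizon $\Gamma$ and the permitted error $\varepsilon$ are large.

Given a generative model, the simplest algorithm plans in the empirical MDP. Sapronov & Yudin analyze a version with perturbed rewards and an inexact solver. Their bound is the sum of a statistical error and a solver error, and it holds for $\varepsilon=O(\min\{1,\sqrt{H/|S|}\})$. They leave a wider range of $\varepsilon$ to future work.

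We find the worst-case error of this algorithm up to absolute constants, for $1\le H\le\Gamma$ and under the side conditions (4) below. Sampling noise and reward perturbation each create an error in the empirical value function. In the loss of the policy, both errors are multiplied by
$$1+\frac{\Gamma\log(|S||A|/\delta)}{n},$$
where $n$ is the number of samples per pair. Our main result is an example in which this multiplication occurs. A matching upper bound shows that no example is worse by more than a constant factor.

### 1.1 Literature Review

Table 1 lists the results closest to ours.

Gheshlaghi Azar et al. (2013) obtained the rate $\Gamma^3/\varepsilon^2$ for model-based planning at small $\varepsilon$. Agarwal et al. (2020) widened the range by a leave-one-out argument, and Li et al. (2020) reached the full range by perturbing the rewards. Zurek & Chen (2024a) replaced one factor $\Gamma$ by $H$ for $\varepsilon\le H$, and later removed the perturbation (Zurek & Chen, 2024b). For uniformly mixing MDPs, Wang et al. (2023) needed $\varepsilon\lesssim\sqrt{t_{\rm mix}\Gamma}$, and Zurek & Chen (2024b) showed that this restriction is unnecessary. We show that its analogue for $H$ is necessary.

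The closest lower bound is Theorem 14 of Zurek & Chen (2024b). It gives an MDP on which planning in the empirical model misses the $H$-based rate, for the average reward and for sufficiently long discounted horizons. Our example builds on their idea that rare transitions can make the empirical span much larger than the true one. We add the horizon at which the failure begins, its exact size, and the cost of perturbation.

Zurek & Chen (2026) obtained sharp logarithmic factors by a technique called Bellman residual bracketing, which we use in Lemma 1. Their span-based guarantee for AMDPs uses a horizon that corresponds to $\varepsilon$ of order $H$. A suitable horizon can also be selected from the data (Zurek & Chen, 2025).

| Reference | Samples per pair | Range of $\varepsilon$ | Type of bound |
|---|---|---|---|
| Sapronov & Yudin | $H\Gamma^2/\varepsilon^2$ | $\varepsilon\lesssim\min\{1,\sqrt{H/\lvert S\rvert}\}$ | upper |
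| Zurek & Chen (2024a;b) | $H\Gamma^2/\varepsilon^2$ | $\varepsilon\le H$ | upper |
| This paper (Corollary 2) | $H\Gamma^2/\varepsilon^2+(H\Gamma^4/\varepsilon^2)^{1/3}+\xi\Gamma^2/\varepsilon$ | $\varepsilon\le c_1\Gamma$ | upper and lower |

Table 1: Span-based bounds for model-based planning, without logarithmic factors.

### 1.2 Problem Setup

An MDP consists of finite sets $S$ and $A$, transition distributions $P_{sa}$, and known rewards $r(s,a)\in[0,1]$. A stationary policy $\pi$ has transition matrix $P_\pi$, reward vector $r_\pi$, discounted value $V^\pi=(I-\gamma P_\pi)^{-1}r_\pi$, and average reward $\rho^\pi$. The optimal quantities are $V^*$ and $\rho^*$. The *loss* of $\pi$ is $\|V^*-V^\pi\|_\infty$. In terms of the gaps $\Delta(s,a)=V^*(s)-r(s,a)-\gamma P_{sa}V^*\ge0$,
$$V^*-V^\pi=(I-\gamma P_\pi)^{-1}\Delta_\pi. \tag{1}$$

An MDP is weakly communicating if it consists of one closed communicating class together with states that are transient under every policy. In this case $\rho^*$ is constant, and the optimal bias is $h^*=\lim_{\gamma\to1}(V^*-\Gamma\rho^*)$ (Puterman, 2014). For $H\ge1$, let $\mathcal M(H)$ be the class of weakly communicating MDPs on $S$ and $A$ with $\|h^*\|_{span}:=\max h^*-\min h^*\le H$.

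We write $\mathbb V_{sa}[f]$ for the variance of $f$ under $P_{sa}$. Functions of vectors act entrywise. The notation $X\asymp Y$ means that $X/Y$ lies between two positive absolute constants.

## 2 MAIN RESULT

We draw $n$ independent samples from each $P_{sa}$, independently across pairs, and let $\hat P_{sa}$ be their empirical distribution. The perturbed reward is $\tilde r=r+Z$, where the $Z(s,a)$ are uniform on $[0,\xi]$ and independent of each other and of the samples. The case $\xi=0$ is allowed. Let $\hat V$ be the optimal value function of $(\hat P,\tilde r,\gamma)$. For $\delta\in(0,1)$, put
$$\beta=\log\frac{3|S||A|}{\delta},\qquad N=\frac n\beta,\qquad \sigma=\min\Big\{1,\sqrt{H/N}\Big\}+\xi .$$
The quantity $\sigma$ is the combined size, per time step, of sampling noise and perturbation.

We first record three tools. The first is proved in Appendix A.1, and the other two are known.

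**Lemma 1.** *Fix $(s,a)$ and $\lambda>0$. Let $f$ be either a deterministic vector or $\hat V$. With probability at least $1-e^{-\beta}$,*
$$\hat P_{sa}f\le\Phi(f):=\frac1\lambda\log P_{sa}e^{\lambda f}+\frac1{\lambda N}. \tag{2}$$
*Whenever $\lambda\|f\|_{span}\le1$, this implies*
$$\hat P_{sa}f\le P_{sa}f+\lambda\mathbb V_{sa}[f]+\frac1{\lambda N}. \tag{3}$$

**Lemma 2** (Wei et al. (2020), Lemma 2)**.** *Every MDP in $\mathcal M(H)$ satisfies $\|V^*-\Gamma\rho^*\|_\infty\le H$. In particular, $\|V^*\|_{span}\le2H$.*

**Lemma 3** (Kaas & Buhrman (1980); Slud (1977))**.** *Let $B\sim\mathrm{Bin}(n,q)$ have integer mean $\mu\ge1$. Then $\mathbb P(B\ge\mu)\ge\frac12$ and $\mathbb P(B\le\mu)\ge\frac12$. If $q\le\frac14$, $j\in[\mu,n]$ is an integer, and $Y$ is standard normal, then*
$$\mathbb P(B\ge j)\ge\mathbb P(Y\ge t)\ge\tfrac14e^{-t^2},\qquad t=\frac{j-\mu}{\sqrt{\mu(1-q)}}.$$

The last Gaussian estimate follows from $\mathbb P(|Y|\le t)^2\le1-e^{-t^2}$, which compares a square with its circumscribed disc.

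The algorithm is that of Sapronov & Yudin, with $n$ and $\xi$ left free. They take $\xi=\eta\varepsilon/(4\Gamma)$ for a parameter $\eta\in(0,1)$.

> **Algorithm 1** Perturbed Model-Based Planning
>
> **Input:** sample size $n$, discount factor $\gamma$, perturbation level $\xi\ge0$, solver tolerance $\tau\ge0$.
> 1. Form $\hat P$ and $\tilde r$.
> 2. By any method, find $V$ with $\|V-\hat V\|_\infty\le\tau$.
> 3. Return a greedy policy for $V$, that is, $\pi(s)\in\arg\max_a[\tilde r(s,a)+\gamma\hat P_{sa}V]$.

The lower bounds assume
$$|S|,|A|\ge3,\quad n\ge4,\quad\gamma\ge\tfrac12,\quad1\le H\le\Gamma,\quad\xi\le\tfrac14,\quad\delta\le\tfrac12,\quad|S|/\delta\ge C_0, \tag{4}$$
where $C_0$ is a large absolute constant. The last condition allows three states with a small constant $\delta$, or a large constant number of states with $\delta=\frac12$.

**Theorem 1.** *There are absolute constants $c,C_0>0$ such that, under (4), some MDP in $\mathcal M(H)$ has the following property with probability greater than $\delta$. For every $V$ with*
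$$\|V-\hat V\|_\infty\le c\,\sigma\min\{\Gamma,N\}, \tag{5}$$
*every greedy policy $\pi$ for $V$ satisfies*
$$\|V^*-V^\pi\|_\infty\ge c\,\Gamma\min\Big\{1,\ \sigma\Big(1+\frac\Gamma N\Big)\Big\}.$$
*If $\Gamma\ge N$, it also satisfies $\|\rho^*-\rho^\pi\|_\infty\ge c\min\{1,\sigma(1+\Gamma/N)\}$.*

**Theorem 2.** *Let $\gamma,\delta\in(0,1)$, $n\ge1$ and $\xi,\tau\ge0$. For every MDP in $\mathcal M(H)$, with probability at least $1-\delta$, every possible output $\pi$ of Algorithm 1 satisfies*
$$\|V^*-V^\pi\|_\infty\le\Gamma\Big(144\,\sigma+1224\,\sigma\frac\Gamma N+12\,\tau\Big).$$

Let $\mathcal E$ be the best accuracy that can be guaranteed for Algorithm 1. That is, $\mathcal E$ is the least $\varepsilon$ such that, on every MDP in $\mathcal M(H)$, with probability at least $1-\delta$, all possible outputs have loss at most $\varepsilon$. Define $\mathcal E_{\rm avg}$ in the same way using $\|\rho^*-\rho^\pi\|_\infty$.

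**Corollary 1.** *Assume (4), and let $R=\min\{1,\ \sigma(1+\Gamma/N)+\tau\}$. Then $\mathcal E\asymp\Gamma R$. If $\Gamma\ge N$, then also $\mathcal E_{\rm avg}\asymp R$.*

**Corollary 2.** *Assume (4), and let $0<\varepsilon\le c_1\Gamma$ for a small absolute constant $c_1$. If $\xi,\tau\le\varepsilon/(400\Gamma)$, then the least $n\ge4$ with $\mathcal E\le\varepsilon$ satisfies*
$$n\asymp\beta\left(\frac{H\Gamma^2}{\varepsilon^2}+\frac{H^{1/3}\Gamma^{4/3}}{\varepsilon^{2/3}}+\frac{\xi\Gamma^2}{\varepsilon}\right). \tag{6}$$
*The lower bound on $n$ holds for all $\xi\le\frac14$ and $\tau\ge0$.*

These statements have four consequences.

First, the first term of (6) dominates, up to constants, exactly when $\varepsilon=O(\sqrt{H\Gamma})$. This is the full range in which Algorithm 1 has the rate $\beta H\Gamma^2/\varepsilon^2$. It does not depend on $|S|$.

Second, perturbation can be costly. Take $H=1$ and let $\varepsilon$ be a small fixed fraction of $\Gamma$. Without perturbation, the method needs $\Theta(\beta\Gamma^{2/3})$ samples per pair. With $\xi=\eta\varepsilon/(4\Gamma)$ and any fixed $\eta$, it needs $\Omega(\beta\Gamma)$. Both bounds are specific to the method, since planning with a shorter horizon solves the same problem with $O(\beta)$ samples (Appendix A.4).

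Third, a more accurate solver does not help. For $H\le N\le\Gamma$, the radius in (5) is at least $c\sqrt{HN}$. On the event of Theorem 1, every iterative method returns a bad policy whenever its iterate is this close to $\hat V$.

Finally, the reduction from AMDP to DMDP needs an upper limit on the discount factor as well as the usual lower one. Let $\xi=\tau=0$ and $H\le N\le\Gamma$. The average-reward error is then the familiar rate $\sqrt{H/N}$ multiplied by $\Gamma/N$, until it reaches a constant.

## 3 EXAMPLE

### 3.1 Setup

The environment for Theorem 1 uses the parameters
$$\mu=\Big\lceil\frac n{8H}\Big\rceil,\qquad k_0=\Big\lceil\frac\beta{32}\Big\rceil,\qquad k=\min\{\mu,k_0\},\qquad\theta=\sqrt{k/\mu},\qquad\alpha=\frac{\theta+\xi}{152},$$
$$q=\frac\mu n,\qquad p=\frac kn,\qquad w=\frac{\max\{k,\lceil n/\Gamma\rceil\}}n,\qquad g=\min\Big\{\frac12,\frac{\alpha w\Gamma}4\Big\}.$$
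Under (4), they satisfy
$$\frac1{8H}\le q\le\frac14,\qquad p\le\min\Big\{q,\frac1N\Big\},\qquad\max\Big\{p,\frac1\Gamma\Big\}\le w\le p+\frac1\Gamma. \tag{7}$$

There are $m=\lfloor|S|/3\rfloor$ copies of a block with states $x,z_+,z_-$, arranged in a cycle. Each block has the following actions.

| State | Action | Reward | Transition |
|---|---|---|---|
| $x$ | *stay* | $\frac12$ | remains at $x$ |
| $x$ | *go* | $\frac12-g$ | moves to each of $z_+,z_-$ with probability $w/2$, and otherwise remains |
| $x$ | all others | $0$ | moves to the next block's $x$ with probability $\frac1{2n\lvert A\rvert}$, and otherwise remains |
| $z_\pm$ | all | $\frac12\pm\frac18$ | *leaks* to $x$ with probability $p$, *flips* to $z_\mp$ with probability $(1-p)q$, and otherwise remains |

The at most two remaining states have reward $\frac12$ and move to the first block's $x$ under every action. The third row serves only to connect the blocks, so that the MDP is weakly communicating.

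### 3.2 Computation of H

Let $\chi(z_\pm)=\pm1$, and let $\chi=0$ at all other states. Then $P_{sa}\chi=(1-p)(1-2q)\chi(s)$ for every pair. Substitution in the Bellman equation shows that, for this fixed MDP and every discount factor $\gamma'$, the optimal value is
$$\frac1{2(1-\gamma')}+\frac{\chi}{8\,[1-\gamma'(1-p)(1-2q)]}.$$
Letting $\gamma'\to1$ gives $\rho^*=\frac12$ and $\|h^*\|_{span}\le1/(8q)\le H$. The gap of *go* is $g$, while *stay* and all actions at $z_\pm$ have gap zero.

### 3.3 Results

Suppose that $\pi$ chooses *go* in some block. Started there, it never leaves the block. It moves from $x$ to $\{z_+,z_-\}$ with probability $w$ and back with probability $p$. Solving this two-state chain and using (1) and (7), we get
$$V^*(x)-V^\pi(x)=g\Gamma\,\frac{1-\gamma+\gamma p}{1-\gamma+\gamma p+\gamma w}\ge\frac{g\Gamma}2,\qquad\rho^*-\rho^\pi(x)=\frac{gp}{p+w}. \tag{8}$$

Appendix A.2 shows that the algorithm does choose *go* in some block. The reason is that the sample may contain no leak, while noise and perturbation raise the apparent reward on $\{z_+,z_-\}$ by $\alpha$ per step. The planner then accepts an entrance cost of order up to $\alpha\Gamma$, which it expects to pay once. In the true model, the leaks make it pay about $1+p\Gamma$ times.

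For perturbation alone, a two-state version shows the effect with explicit constants. Let $\gamma\ge\frac12$, $\xi\le\frac14$ and $2\le n\le\xi\Gamma/3$. Keep one block and only the actions *stay* and *go* at $x$. Merge $z_\pm$ into one state $z$ with reward $\frac12$, and take $p=w=1/n$ and $g=\frac12$. The optimal bias is then identically zero. Fix an action $a$ at $z$. With probability at least $\frac14(1-e^{-1})\frac18>\frac1{51}$, the following three events occur:

- the samples of $(z,a)$ contain no leak;
- some sample of *go* reaches $z$;
- $Z(z,a)-Z(x,\textit{stay})\ge\xi/2$.

If *stay* were empirically optimal, the empirical advantage of *go* would be at least $-\frac58+\gamma\xi\Gamma/(2n)>0$, a contradiction. So exact planning chooses *go*, and by (8) it loses at least $\Gamma/4$. Without perturbation, exact planning on this MDP is optimal for every sample.

## 4 CONCLUSION

Under conditions (4), we have determined the worst-case loss of perturbed model-based planning up to absolute constants, including its dependence on the confidence level. The span-based sample complexity holds up to $\varepsilon$ of order $\sqrt{H\Gamma}$. Beyond that point, unobserved transitions amplify both sampling noise and reward perturbation, while the solver error keeps its usual factor $\Gamma$.

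We have not optimized the constants. The lower bounds apply to solvers that approach the solution of the empirical Bellman equation, and they leave open what can be gained by deliberately stopping far from it.

## REFERENCES

Alekh Agarwal, Sham Kakade, and Lin F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. In *Conference on Learning Theory*, 2020.

Mohammad Gheshlaghi Azar, Rémi Munos, and Hilbert J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91:325–349, 2013.

Rob Kaas and Jan M. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 34:13–18, 1980.

Gen Li, Yuting Wei, Yuejie Chi, Yuantao Gu, and Yuxin Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. *Advances in Neural Information Processing Systems*, 33, 2020.

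Martin L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. John Wiley & Sons, 2014.

Yuri Sapronov and Nikita Yudin. Optimal approximation of average reward Markov decision processes. Manuscript.

Satinder P. Singh and Richard C. Yee. An upper bound on the loss from approximate optimal-value functions. *Machine Learning*, 16:227–233, 1994.

Eric V. Slud. Distribution inequalities for the binomial law. *Annals of Probability*, 5:404–412, 1977.

Shengbo Wang, Jose Blanchet, and Peter Glynn. Optimal sample complexity for average reward Markov decision processes. *arXiv:2310.08833*, 2023.

Chen-Yu Wei, Mehdi Jafarnia-Jahromi, Haipeng Luo, Hiteshi Sharma, and Rahul Jain. Model-free reinforcement learning in infinite-horizon average-reward Markov decision processes. In *International Conference on Machine Learning*, 2020.

Matthew Zurek and Yudong Chen. Span-based optimal sample complexity for weakly communicating and general average reward MDPs. *arXiv:2403.11477*, 2024a.

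Matthew Zurek and Yudong Chen. The plug-in approach for average-reward and discounted MDPs: Optimal sample complexity analysis. *arXiv:2410.07616*, 2024b.

Matthew Zurek and Yudong Chen. Span-agnostic optimal sample complexity and oracle inequalities for average-reward RL. *arXiv:2502.11238*, 2025.

Matthew Zurek and Yudong Chen. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. *arXiv:2611.19566*, 2026.

## A PROOFS

### A.1 Proof of Lemma 1

*Proof.* For deterministic $f$, we have $\mathbb E\exp(n\lambda\hat P_{sa}f)=(P_{sa}e^{\lambda f})^n$, so Markov's inequality gives (2). To deduce (3), center $f$ at $P_{sa}f$ and use $e^t\le1+t+t^2$ for $|t|\le1$.

For $f=\hat V$, we use the leave-one-out construction of Agarwal et al. (2020) with the bracketing idea of Zurek & Chen (2026). Condition on $Z$ and on the samples of all pairs other than $(s,a)$. For $y\in\mathbb R$, modify the empirical Bellman operator by replacing the term $\tilde r(s,a)+\gamma\hat P_{sa}V$ with the constant $y$. Let $W_y$ be the fixed point of the modified operator. It does not depend on $\hat P_{sa}$, and monotonicity gives
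$$W_y\le W_{y'}\le W_y+(y'-y)\qquad\text{for }y\le y'.$$

Both $\hat P_{sa}$ and $\Phi$ are monotone and commute with adding constants. Hence
$$\hat F(y)=\tilde r(s,a)+\gamma\hat P_{sa}W_y,\qquad F(y)=\tilde r(s,a)+\gamma\Phi(W_y)$$
are $\gamma$-contractions of $\mathbb R$. The fixed point of $\hat F$ is $\hat y=\tilde r(s,a)+\gamma\hat P_{sa}\hat V$, because $W_{\hat y}=\hat V$. The fixed point $y_0$ of $F$ is deterministic under the conditioning.

Apply the deterministic case to $W_{y_0}$. With probability at least $1-e^{-\beta}$, we get $\hat F(y_0)\le F(y_0)=y_0$. Since $\hat F(y)-y$ is strictly decreasing, $\hat y\le y_0$. Since $F(y)-y$ is decreasing, $F(\hat y)\ge\hat y=\hat F(\hat y)$. This is (2) for $\hat V$. □

### A.2 Proof of Theorem 1

*Proof.* We use the MDP of Section 3.1. In a given block, let $\hat w$ be the fraction of samples of *go* that leave $x$. Call the block *misleading* if all of the following hold.

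1. $Z(x,\textit{stay})\le\xi/4$ and $Z(x,\textit{go})\ge\xi/2$.
2. $w\le\hat w\le4w$, and at least as many samples of *go* reach $z_+$ as reach $z_-$.
3. No sample of any other action at $x$ leaves $x$.
4. Some action at $z_+$ has $Z\ge\xi/2$, no sampled leak, and at most $\mu$ sampled flips.
5. Some action at $z_-$ has $Z\ge\xi/2$, no sampled leak, and at least $\mu+\lceil\sqrt{k\mu}\rceil$ sampled flips.

These events are independent, both within a block and across blocks.

*Step 1: some block is misleading with probability greater than $\delta$.* Event 1 has probability at least $\frac18$. By Lemma 3 and Markov's inequality, $\mathbb P(w\le\hat w\le4w)\ge\frac14$. By symmetry, event 2 therefore has probability at least $\frac18$. Event 3 has probability at least $\frac12$ by the union bound.

An action at $z_\pm$ shows no leak with probability $(1-p)^n\ge e^{-2k}$. Conditionally on this, its number of flips is $\mathrm{Bin}(n,q)$. For $j=\mu+\lceil\sqrt{k\mu}\rceil\le2\mu\le n$, the number $t$ in Lemma 3 satisfies
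$$t^2\le\frac{4k\mu}{3\mu/4}\le6k.$$
Thus each action meets the requirement of event 4 or 5, respectively, with probability at least $\omega:=\frac18e^{-8k_0}$. Each of these two events then has probability at least $1-e^{-|A|\omega}\ge\frac12\min\{1,|A|\omega\}$.

It follows that some block is misleading with probability at least $1-e^{-\Lambda}$, where
$$\Lambda=2^{-9}m\min\{1,|A|\omega^2\}.$$
We have $m\ge|S|/5$ and $\omega^2\ge2^{-6}e^{-16}e^{-\beta/2}$. Hence, for an absolute constant $c'>0$,
$$\frac\Lambda\delta\ge c'\min\Big\{\frac{|S|}\delta,\sqrt{\frac{|S||A|}\delta}\Big\}\ge c'\sqrt{C_0}.$$
For large $C_0$ this gives $\Lambda\ge2\delta$, and $1-e^{-2\delta}>\delta$ for $0<\delta\le\frac12$.

*Step 2: a misleading block overvalues $z_\pm$.* Fix the actions from events 4 and 5. Under them, $\{z_+,z_-\}$ is closed in the empirical model, with flip probabilities $q_+\le q$ and $q_-\ge(1+\theta)q$. Let $y_\pm$ be the discounted values of this chain for the rewards $\pm\frac18$. Subtracting and adding its two Bellman equations gives
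$$y_+-y_-=\frac{1/4}{1-\gamma+\gamma(q_++q_-)}>0,\qquad\frac{y_++y_-}2=\frac\Gamma8\cdot\frac{q_--q_+}{(1-\gamma)/\gamma+q_++q_-}.$$
The last fraction increases in $q_-$ and decreases in $q_+$. Also $(1-\gamma)/\gamma\le2/H\le16q$ and $\theta\le1$. Therefore
$$\frac{y_++y_-}2\ge\frac\Gamma8\cdot\frac{\theta q}{19q}=\frac{\Gamma\theta}{152}.$$

By optimality, $\hat V(z_\pm)\ge\Gamma(\frac12+\frac\xi2)+y_\pm$. Let $\ell(V)$ be the average of $V$ over the samples of *go* that leave $x$. By event 2, this average gives $z_+$ weight at least $\frac12$. Writing $\bar r=\tilde r(x,\textit{stay})\le\frac12+\frac\xi4$, we obtain
$$\ell(\hat V)\ge\Gamma\Big(\frac12+\frac\xi2+\frac\theta{152}\Big)\ge\Gamma(\bar r+\alpha). \tag{9}$$

*Step 3: every nearby vector selects go.* By event 3, the remaining actions at $x$ are empirical self-loops with reward at most $\xi<\frac12$. They are strictly worse than *stay* for every $V$. The advantage of *go* over *stay* is
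$$J(V)=\tilde r(x,\textit{go})-\bar r+\gamma\hat w\,(\ell(V)-V(x)).$$
Put $J=J(\hat V)$, $J_+=\max\{J,0\}$ and $K=\gamma\hat w\Gamma$. By (7), $K\ge w\Gamma/2\ge\frac12$, and so $g\le K\alpha/2$.

The Bellman equation at $x$ reads $\hat V(x)=\Gamma(\bar r+J_+)$. Together with event 1 and (9), it gives
$$J\ge-g+K(\alpha-J_+)\ge K\alpha/2-KJ_+.$$
Hence $J>0$, and then
$$J\ge\frac{K\alpha}{2(1+K)}\ge\frac\alpha6.$$
Moreover, $|J(V)-J|\le8\gamma w\|V-\hat V\|_\infty$. So *go* is the unique greedy action at $x$ whenever $\|V-\hat V\|_\infty\le\alpha/(48w)$. By (7), this radius is at least $\alpha\min\{\Gamma,N\}/96$.

*Step 4: the size of the loss.* Since $\mu\le\max\{1,n/(4H)\}$, we have $\theta^2\ge\min\{1,H/(8N)\}$. Thus $\alpha\ge\sigma/456$, and the radius from Step 3 covers (5) for small $c$. By (7),
$$g\ge\min\{\tfrac12,\ \alpha(1+p\Gamma)/8\}.$$
If $k=k_0$, then $p\ge1/(32N)$. If $k=\mu$, then $\theta=1$ and $g\ge1/1216$. In both cases $g$ is at least an absolute constant times $\min\{1,\sigma(1+\Gamma/N)\}$. The discounted claim now follows from (8).

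Finally, let $\Gamma\ge N$. If $k=k_0$, then $p\Gamma\ge\frac1{32}$. If $k=\mu$, then $p\Gamma=q\Gamma\ge\frac18$. In both cases $w\le33p$, and (8) gives $\rho^*-\rho^\pi(x)\ge g/34$. □

### A.3 Proof of Theorem 2

*Proof.* Put $\zeta=\sqrt{H/N}$. The loss never exceeds $\Gamma$, so we may assume $\zeta\le\frac1{16}$, and then $\sigma=\zeta+\xi$.

For a pair $(s,a)$, write $\mathcal Df=\gamma P_{sa}f-f(s)$, and omit the pair from $\mathbb V$, $\Delta$ and $\tilde r$. Since $\gamma(P_{sa}f)^2\ge(\gamma P_{sa}f)^2\ge f(s)^2+2f(s)\mathcal Df$, every vector $f$ satisfies
$$\mathcal D(f^2)\ge\gamma\mathbb V[f]+2f(s)\,\mathcal Df. \tag{10}$$
This is a one-step form of the total variance argument of Gheshlaghi Azar et al. (2013).

Let $v=V^*-\min V^*$. By Lemma 2, $0\le v\le2H$. Also $\mathcal Dv\ge-1-\Delta$. Hence (10) gives
$$\gamma\mathbb V[v]\le\mathcal D(v^2)+4H(1+\Delta). \tag{11}$$

Define
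$$\lambda=\frac1{\sqrt{HN}},\quad U=V^*-\lambda v^2,\quad U'=V^*+4\lambda v^2,\quad E=17\Gamma\sigma,\quad\nu=\frac1{12\max\{E,\sqrt{HN}\}}.$$
Note that $\lambda H=1/(\lambda N)=\zeta$. At every pair, apply Lemma 1 to $U$ and $-U'$ with parameter $\lambda$, and to $\hat V$ with parameter $\nu$. All these instances of (2) hold with probability at least $1-\delta$. We work on this event.

*Step 1: the error of the value function.* On $[0,2H]$, the map $t\mapsto t-\lambda t^2$ is $1$-Lipschitz and the map $t\mapsto t+4\lambda t^2$ is $2$-Lipschitz. Therefore $\mathbb V[U]\le\mathbb V[v]$ and $\mathbb V[U']\le4\mathbb V[v]$. Both spans are at most $4H\le1/\lambda$, so (3) applies. By (11), every pair satisfies
$$\tilde r+\gamma\hat P_{sa}U-U(s)\le\xi-\Delta-\lambda\mathcal D(v^2)+\lambda\gamma\mathbb V[v]+\zeta\le\xi-\Delta+4\zeta(1+\Delta)+\zeta\le\xi+5\zeta.$$
Every state has an action with $\Delta=0$, and for that action
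$$\tilde r+\gamma\hat P_{sa}U'-U'(s)\ge4\lambda\mathcal D(v^2)-4\lambda\gamma\mathbb V[v]-\zeta\ge-17\zeta.$$
Iterating the monotone empirical Bellman operator gives
$$U'-17\Gamma\zeta\le\hat V\le U+\Gamma(\xi+5\zeta).$$
Since $U\le V^*\le U'$, the error $u=\hat V-V^*$ satisfies $\|u\|_\infty\le E$.

*Step 2: the gap of a greedy action.* If $a$ is greedy at $s$ for a vector within $\tau$ of $\hat V$, then
$$\hat V(s)\le\tilde r+\gamma\hat P_{sa}\hat V+2\tau.$$
We have $\nu\|\hat V\|_{span}\le\nu(2H+2E)\le1$, so (3) applies to $\hat V$. Use $\mathbb V[\hat V]\le2\mathbb V[u]+2\mathbb V[v]$, and subtract $V^*(s)=r(s,a)+\gamma P_{sa}V^*+\Delta$. This gives
$$\mathcal Du\ge\Delta-2\nu\gamma(\mathbb V[u]+\mathbb V[v])-b,\qquad b:=\xi+2\tau+\frac1{\nu N}. \tag{12}$$

Consider the potential $\psi=u+3\nu(u^2+v^2)$. By (10) and (11),
$$\mathcal D\psi\ge(1+6\nu u(s))\,\mathcal Du+3\nu\gamma(\mathbb V[u]+\mathbb V[v])-12\nu H(1+\Delta).$$
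The factor $1+6\nu u(s)$ lies in $[\frac12,\frac32]$, and $12\nu H\le\zeta\le\frac14$. After substituting (12), the variance terms have a nonnegative total coefficient and can be dropped. We are left with
$$\mathcal D\psi\ge\tfrac14\Delta-\tfrac32b-\zeta.$$

*Step 3: summation.* Every possible output $\pi$ thus satisfies $\Delta_\pi\le4(\gamma P_\pi-I)\psi+6b+4\zeta$. Using (1) and $\psi\ge-E$, we get
$$V^*-V^\pi\le4E+\Gamma(6b+4\zeta).$$
Finally, $1/(\nu N)\le12(E/N+\zeta)$. The right-hand side is therefore at most
$$\Gamma\big(68\sigma+6\xi+76\zeta+1224\,\sigma\Gamma/N+12\tau\big).$$
Since $6\xi+76\zeta\le76\sigma$, the theorem follows. □

### A.4 Proofs of the Corollaries

*Proof of Corollary 1.* Theorem 2 gives the upper bound on $\mathcal E$. Let $P_\pi^\infty$ be the Cesàro limit of the powers of $P_\pi$. Then $\rho^\pi=P^\infty_\pi V^\pi/\Gamma$, so Lemma 2 gives
$$\|\rho^*-\rho^\pi\|_\infty\le\frac{H+\|V^*-V^\pi\|_\infty}\Gamma.$$
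When $\Gamma\ge\max\{H,N\}$, we have $H/\Gamma\le\sigma$. This proves the upper bound on $\mathcal E_{\rm avg}$.

If $\tau\le8\xi$, both lower bounds follow from Theorem 1 with $V=\hat V$. If $\tau>8\xi$, we also use a deterministic example of the type given by Singh & Yee (1994). All actions move state $1$ to state $2$, and move every other state to state $1$, with reward $\frac12$. The one exception is a self-loop at state $1$ with reward $\frac12-g'$, where $g'=\frac12\min\{1,\tau\}$. This MDP is weakly communicating and has $h^*=0$.

Since $\hat V(1)\ge\Gamma/2$ and $\hat V(2)\le\frac12+\xi+\gamma\hat V(1)$, we have $\hat V(2)-\hat V(1)\le\xi$. Form $V$ from $\hat V$ by adding $\tau$ at state $1$ and subtracting $\tau$ at state $2$. The advantage of the loop over any other action is then at least
$$-g'-\xi+\gamma(2\tau-\xi)\ge\tau/2-2\xi>0.$$
So the greedy policy has loss $\Gamma g'$ and average-reward error $g'$. The worse of the two examples gives the claim. □

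*Proof of Corollary 2.* If $\xi,\tau\le\varepsilon/(400\Gamma)$, then $\Gamma(144\xi+12\tau)\le\varepsilon/2$. The other terms in Theorem 2 are at most constant multiples of
$$\Gamma\sqrt{H/N},\qquad\Gamma^2\sqrt H/N^{3/2},\qquad\xi\Gamma^2/N. \tag{13}$$
Their total is at most $\varepsilon/2$ once $n$ is a large constant times the right-hand side of (6).

Conversely, let $\mathcal E\le\varepsilon\le c_1\Gamma$ with $c_1<c$. Theorem 1 gives $\sigma(1+\Gamma/N)\le\varepsilon/(c\Gamma)<1$. In particular, $\sigma=\sqrt{H/N}+\xi$, and each quantity in (13) is at most $\varepsilon/c$. Solving these three inequalities for $n=\beta N$ gives the lower bound. □

*Planning with a shorter horizon.* We verify the comparison made in Section 2, which uses the standard choice of horizon for the reduction. Let $N>H$. Run Algorithm 1 with $\xi=\tau=0$ and with the discount factor $\gamma'$ whose horizon is $\Gamma'=\min\{\Gamma,\sqrt{HN}\}$. By Theorem 2, with probability at least $1-\delta$, the output $\pi$ has loss at most $1368\,\Gamma'\sqrt{H/N}$ at discount $\gamma'$.

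If $\Gamma'<\Gamma$, then $V^\pi_\gamma/\Gamma=MV^\pi_{\gamma'}/\Gamma'$ for the stochastic matrix
$$M=\frac{\Gamma'}\Gamma\big(I+(\gamma-\gamma')P_\pi(I-\gamma P_\pi)^{-1}\big).$$
Applying Lemma 2 at both discount factors bounds the loss at $\gamma$ by $\Gamma(1368\sqrt{H/N}+2H/\Gamma')$. In either case the loss at $\gamma$ is at most $1370\,\Gamma\sqrt{H/N}$. Hence $O(\beta H\Gamma^2/\varepsilon^2)$ samples per pair suffice for every $\varepsilon\le\Gamma$.
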